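# Safe on Average at Rate 1/N: Budget Feedback for KL-Regularized Constrained Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained offline reinforcement learning (RL) must respect cost budgets using only $N$ logged transitions. Guo et al. (2025) analyze their diffusion-regularized method with the regularizer removed, and bound its optimality gap and constraint violation by a term linear in the critic error plus a $T^{-1/2}$ optimization term. We keep the regularizer and show that, on average over the dataset, the critic error need only enter quadratically. For one strictly feasible constraint and any fixed regularization strength, our algorithm meets the budget in expectation and has expected gap $\tilde O(\ln|\mathcal F|/N)$, where $\mathcal F$ is the critic class. It needs polylogarithmically many iterations and retains an $N^{-1/2}$ guarantee with high probability. For any number of constraints, the additional price of safety is a second difference of the optimal value as a function of the budget. Lower bounds show that this term is necessary, and that the fast rate fails without regularization or without averaging.

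## 1 Introduction

Offline RL learns a policy from a fixed dataset, and safe RL requires its expected cost to stay within a budget. DRCORL (Guo et al., 2025) addresses both requirements. It penalizes the reverse KL divergence to a diffusion model of the behavioral policy, and switches between reward and cost gradients. Its main theorem concerns tabular problems with one constraint and policies of bounded likelihood ratio to the behavioral policy. After $T$ iterations, it bounds the optimality gap and the violation by

$$O(\epsilon_{\rm offline})+O\Big(\sqrt{\tfrac{|\mathcal S||\mathcal A|}{(1-\gamma)^3T}}\Big),\tag{1}$$

where $\epsilon_{\rm offline}$ is the critic error. That theorem lists a sample size proportional to $1/\epsilon_{\rm offline}$, but the result of Chen and Jiang (2019) that it invokes requires $1/\epsilon_{\rm offline}^2$. Theorem 3.2(b) below rules out the listed exponent for a high-probability bound. We therefore read (1) as an $N^{-1/2}$ rate, which is also the best rate we know of in the offline constrained literature.

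Two obstacles stand in the way of a faster rate. Firstly, the proof of (1) discards the KL term, which is the source of fast rates in unconstrained RL. Secondly, a misjudged cost changes either the violation or the reward to first order, even with regularization. Tightening the budget by a confidence width restores safety but loses $N^{-1/2}$ in reward. This leads to our question:

> *Can an offline learner meet its budget on average while paying only for the square of its critic error?*

We show that it can, by *budget feedback*. Each round plans with ordinary fitted critics and then estimates, almost without bias, how far they misjudged the cost. The next round shifts its budget by twice that amount and receives half the weight, so the first-order errors cancel in expectation. Our contributions are: ① a replacement for (1) that keeps the regularizer, allows function approximation and many constraints, and has second-order expected error (Theorem 3.1); and ② lower bounds showing when this rate is possible (Theorem 3.2).

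## 2 Preliminary

We consider a constrained MDP with a standard Borel state space, finitely many actions, kernel $P$, known initial law $\rho$, and horizon $H=1/(1-\gamma)$. The reward $r$ and the costs $c=(c_1,\dots,c_m)$ take values in $[0,1]$, and the budget is $l\in[0,H]^m$. Vector inequalities, and sums of a vector and a scalar, are coordinatewise.

Write $x=(s,a)$, $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, $f(\rho,\pi)=\mathbb E_\rho f(s,\pi)$ and $P^\pi f(x)=\mathbb E[f(s',\pi)\mid x]$. Let $d^\pi$ be the normalized discounted occupancy.

Fix a full-support reference policy $\pi_0$, such as a behavior model trained on separate data. It need not equal the behavioral policy. For $\beta\in(0,\infty]$, define

$$J(\pi)=V_r^\pi(\rho)-\frac1\beta\,\mathbb E^\pi\sum_{t\ge0}\gamma^tD_{\rm KL}\big(\pi(\cdot|s_t)\,\|\,\pi_0(\cdot|s_t)\big),\qquad V(\pi)=\big(V^\pi_{c_i}(\rho)\big)_{i\le m}.$$

The case $\beta=\infty$ is the unregularized objective of (1). A *weighted policy* draws one of finitely many stationary policies at the start of an episode, and $J$ and $V$ extend to it linearly. The optimal value over weighted policies,

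$$\Phi(b)=\sup\{J(\pi):V(\pi)\le b\},$$

is concave and nondecreasing. We assume $\Phi(l)>-\infty$.

The dataset has $N$ independent tuples. Each contains $x\sim\mu$, a next state $s'\sim P(\cdot|x)$, and observations in $[0,1]$ with conditional means $r(x)$ and $c_i(x)$. Let $\mathcal N$ be the set of laws of $(s_t,a_t)$, $t\ge0$, under time-varying Markov policies started from $s_0\sim\rho$ or from $(s_0,a_0)\sim\mu$. Put $\|f\|_*=\sup_{\nu\in\mathcal N}\|f\|_{L^2(\nu)}$.

**Assumption 2.1 (Coverage).** For a known $C$, every $\nu\in\mathcal N$ satisfies $\nu\le C\mu$.

When $\mu$ is the occupancy of a behavioral policy, this is the concentrability condition of Chen and Jiang (2019) on which (1) relies.

For $\theta>0$, let
$$M_\theta f(s)=\theta^{-1}\ln\sum_a\pi_0(a|s)e^{\theta f(s,a)},\qquad \pi_{\theta,f}\propto\pi_0e^{\theta f}.$$
At $\theta=\infty$ these are the maximum and a fixed greedy policy. For $\lambda\in\Omega=\{\lambda\ge0:\|\lambda\|_1\le N^2\}$, put $z_\lambda=1+\lceil\|\lambda\|_1\rceil$ and

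$$\mathcal T_\lambda f=\frac{r+\lambda\cdot(1-c)}{z_\lambda}+\gamma PM_{\beta z_\lambda}f,\qquad \mathcal T_i^\pi f=c_i+\gamma P^\pi f.$$

The critic class $\mathcal F$ is a finite set of $[0,H]$-valued functions. Let $\Pi=\{\pi_{\beta z,f}:z\in\{1,\dots,N^2+1\},f\in\mathcal F\}$.

**Assumption 2.2 (Completeness).** For all $f\in\mathcal F$, $\lambda\in\Omega$, $\pi\in\Pi$ and $i$, both $\mathcal T_\lambda f$ and $\mathcal T_i^\pi f$ are within $H/N$ of $\mathcal F$ in the supremum norm.

This involves more operators than the completeness condition of Guo et al., but it is automatic in their tabular setting: take all tables on a grid of width $H/N$, so that $\ln|\mathcal F|=|\mathcal S||\mathcal A|\ln(N+1)$. In a $d$-dimensional linear MDP it holds with $\ln|\mathcal F|=O(d\ln N)$.

The next assumption is used only where stated.

**Assumption 2.3 (Strict Feasibility).** Some policy $\pi_{\rm safe}$ has $V(\pi_{\rm safe})\le l-\zeta$ and $J(\pi_{\rm safe})\ge H-G$, where $0<\zeta\le H\le G<\infty$.

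One can take $G=H$ if $\beta=\infty$ or $\pi_{\rm safe}=\pi_0$. Under this assumption we set $\Lambda=6G/\zeta$ and fix a supergradient $\lambda^*$ of $\Phi$ at $l$. The algorithm does not use these quantities.

Finally, fix $\delta\in(0,N^{-3}]$ and a sufficiently large absolute constant $c_0$. Set $K=\lceil\log_2N\rceil$, $n=\lfloor N/(K+1)\rfloor$, $\iota=\ln(m|\mathcal F|/\delta)$, and

$$\epsilon=c_0H^2\sqrt{\frac{C\iota}{n}},\qquad \tau=\frac{\sqrt C\,\epsilon^2}{H},\qquad \Delta(z)=H\min\Big\{2z\epsilon,\ \frac{\beta z^2\epsilon^2}{2}\Big\}.$$

Here $\epsilon$ plays the role of $\epsilon_{\rm offline}$. The upper bounds use Assumptions 2.1 and 2.2 throughout, with $N$ large enough that $\epsilon\le C^{-1/2}$.

## 3 Methodology

### 3.1 Planning at a Given Budget

Split the data into folds $\mathcal D_0,\dots,\mathcal D_K$ of size $n$. Standard fitted iterations on $\mathcal D_0$ give a policy $\hat\pi_\lambda\in\Pi$ for each multiplier and a cost estimate $\tilde V(\pi)$ for each $\pi\in\Pi$ (Section 4.1). We extend $\tilde V$ linearly to weighted policies.

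The routine $\mathrm{Plan}(b)$ starts from $\Omega_1=\Omega$ and runs $T=\lceil3m\ln(24N^3)\rceil$ steps. At step $t$ it takes the centroid $\lambda_t$ of $\Omega_t$ and sets

$$\pi_t=\hat\pi_{\lambda_t},\qquad y_t=\tilde V(\pi_t)-b,\qquad \Omega_{t+1}=\{\lambda\in\Omega_t:(\lambda-\lambda_t)\cdot y_t\ge0\}.$$

If some $y_t=0$, it returns $\pi_t$. Otherwise it weights the $\pi_t$ by a probability vector $p$ minimizing $\max_{\lambda\in\Omega}\sum_tp_t(\lambda-\lambda_t)\cdot y_t$. For $m=1$ the search is bisection.

**Definition 3.1 (Second Difference).** $\ \omega(h)=\sup_{\|u\|_\infty\le h}\big[2\Phi(l)-\Phi(l+u)-\Phi(l-u)\big]$.

The next two propositions hold on an event $\mathcal E$ that depends only on $\mathcal D_0$ and has probability at least $1-\delta$. Proofs are in Appendix A.

**Proposition 3.1 (Linearization).** Suppose Assumption 2.3 holds, $\epsilon\le\zeta/(16H)$ and $N\ge\Lambda$. For any $b$ with $\|b-l\|_\infty\le5\epsilon$, let $\bar\pi=\mathrm{Plan}(b)$ and $B=b+V(\bar\pi)-\tilde V(\bar\pi)$. On $\mathcal E$,

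$$V(\bar\pi)\le B+\frac HN,\qquad J(\bar\pi)\ge\Phi(l)+\lambda^*\cdot(B-l)-\omega(6\epsilon)-\Delta(\Lambda)-\frac HN.$$

Both bounds are linear in the same random vector $B$. It therefore suffices to control the mean of $B$.

### 3.2 Safe Adaptation by Budget Feedback

Section 4.2 constructs a correction $\xi(\pi;\mathcal D_k)\in[-2\epsilon,2\epsilon]^m$, which we also extend linearly to weighted policies.

**Proposition 3.2 (Second-Order Bias).** On $\mathcal E$, for every $\pi\in\Pi$ and $k\ge1$,

$$\big\|\mathbb E[\xi(\pi;\mathcal D_k)\mid\mathcal D_0]-\big(V(\pi)-\tilde V(\pi)\big)\big\|_\infty\le\tau/4.$$

> **Algorithm 1: Budget Feedback**
>
> **Input:** the dataset and a nominal budget $\bar l$. Set $b_1=\bar l$.
>
> **For** $k=1,\dots,K$:
> 1. $\bar\pi_k\leftarrow\mathrm{Plan}(b_k)$.
> 2. $\xi_k\leftarrow\xi(\bar\pi_k;\mathcal D_k)$.
> 3. $b_{k+1}\leftarrow\bar l-2\xi_k$.
>
> **Output:** the weighted policy $\tilde\pi$ that follows $\bar\pi_k$ with probability $\alpha_k=2^{-k}/(1-2^{-K})$.

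**Theorem 3.1.** Let $\beta\in(0,\infty]$ and $m\ge1$.

**(a)** With $\bar l=l+7H\epsilon$, with probability at least $1-\delta$,

$$\Phi(l)-J(\tilde\pi)\le5H\epsilon,\qquad V(\tilde\pi)-l\le13H\epsilon+\frac{H-\Phi(l)}{N^2}.$$

**(b)** Suppose also that Assumption 2.3 holds, $\epsilon\le\zeta/(16H)$ and $N\ge\Lambda$. With $\bar l=l-\tau$, and expectations taken over the dataset,

$$\mathbb E\,V(\tilde\pi)\le l,\qquad \Phi(l)-\mathbb E\,J(\tilde\pi)\le\Delta(\Lambda)+\Lambda\tau+\omega(6\epsilon).\tag{2}$$

With probability at least $1-\delta$, the same output also satisfies $V(\tilde\pi)\le l+7\epsilon$ and $\Phi(l)-J(\tilde\pi)\le\Delta(\Lambda)+4\Lambda\epsilon$.

Part (a) removes the optimization term of (1) using $KT=O(m\ln^2N)$ planning steps. It needs neither bounded likelihood ratios nor strict feasibility. Part (b) is the main result. For finite $\beta$, the first two terms of its gap bound are quadratic in $\epsilon$. The next proposition treats the third.

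**Proposition 3.3 (Smoothness).** Let $\beta<\infty$ and suppose Assumption 2.3 holds. Let $\pi^*$ be the soft-optimal policy for $\lambda^*$, with cost advantages $A_i$, and put $\Gamma_{ij}=H\,\mathbb E_{d^{\pi^*}}[A_iA_j]$.

**(a)** If the restriction of $\Gamma$ to the active constraints has smallest eigenvalue at least $\sigma>0$, then for all sufficiently small $h$,
$$\omega(h)\le(\Lambda H^3+2H/\beta)(mH/\sigma)^2h^2.$$

**(b)** If $m=1$, then $\omega(h)\le\kappa h^2$ for all $h\le\zeta$, where $\kappa$ depends only on $\beta,H,G,\zeta$. No further condition is needed.

**Corollary 3.1.** For one constraint and finite $\beta$, the policy of Theorem 3.1(b) satisfies $\mathbb EV(\tilde\pi)\le l$ and

$$\Phi(l)-\mathbb EJ(\tilde\pi)\le\Big(\frac{\beta H\Lambda^2}{2}+\frac{\Lambda\sqrt C}{H}+36\kappa\Big)\epsilon^2=\tilde O\Big(\frac{\ln(|\mathcal F|/\delta)}{N}\Big).$$

The hidden constant depends only on $\beta,H,C,G,\zeta$.

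### 3.3 Lower Bounds

Call an algorithm *safe on average* on an instance if its output satisfies $\mathbb EV(\hat\pi)\le l$ there.

For parts (a) and (b) below, fix any instance with $m=1$ that satisfies Assumption 2.3. Suppose its observed costs are Bernoulli with means in $[1/4,3/4]$, and are independent of the other observations given $x$. Let $N\ge3$ and $h=H/(40\sqrt{N\ln N})\le\zeta/2$. Obtain $\mathcal M_\pm$ by changing the mean cost to $c\mp h/H$.

**Theorem 3.2.**

**(a)** Every algorithm that is safe on average on $\mathcal M_+$ and $\mathcal M_-$ has expected gap at least $(\omega(h)-\Lambda H/N^2)/e$ on $\mathcal M_+$.

**(b)** Suppose an algorithm has violation at most $h$ on $\mathcal M_-$ with probability at least $3/4$. Then its gap on $\mathcal M_+$ is at least $\Phi(l+h)-\Phi(l)$ with probability at least $1/5$.

**(c)** Let $\gamma=0$, $1\le\beta<\infty$, $C\ge6$, $\zeta\le1/8$ and $N\ge\beta^2Cd/(4\zeta^2)$. There is a family of instances with $d+1$ states and three actions, satisfying Assumptions 2.1 and 2.3 with $G=2$, on which every algorithm that is safe on average has worst-case expected gap $\Omega(\beta Cd/(\zeta^2N))$.

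Thus safety with high probability costs a first difference of $\Phi$, whereas safety on average costs a second difference. Part (c) matches the term $\Delta(\Lambda)$ at $H=1$ up to logarithms.

Regularization is essential. Take $\gamma=0$, one state, uniform $\pi_0$, $l=1/2$, and two actions with $(r,c)=(0,1/4)$ and $(1,1/2)$. Then $\Phi(l+h)=\Phi(l)\ge1-\ln2/\beta$. A policy with cost at most $l-h$ plays the first action with probability $q\ge4h$, and
$$J\le1-q+\frac{q\ln(e/q)-\ln2}{\beta}.$$
Hence $\omega(h)\ge2h$ whenever $\beta\ge2\ln(e/(4h))$. By part (a), the expected gap is $\tilde\Omega(N^{-1/2})$ at $\beta=\infty$, and already for $\beta$ of order $\ln N$. In particular, the constant in Corollary 3.1 cannot be polynomial in $\beta$.

## 4 Algorithm Details

### 4.1 Training the Critics

To fit an operator $\mathcal T$, start from any element of $\mathcal F$. Perform $\lceil H\ln N\rceil$ least-squares regressions over $\mathcal F$ on $\mathcal D_0$, each onto the sampled backup of the previous iterate.

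Fitting $\mathcal T_\lambda$ gives $f_\lambda$, and we set $\hat\pi_\lambda=\pi_{\beta z_\lambda,f_\lambda}$. Fitting $\mathcal T_i^\pi$ gives $f_i^\pi$, and we set $\tilde V_i(\pi)=f_i^\pi(\rho,\pi)$.

### 4.2 Correcting the Cost Estimate

Fix $\pi\in\Pi$ and a cost index $i$. Write $f=f_i^\pi$ and $\mathcal G=\mathcal F-\mathcal F$, and let $\mathbb P_k$ denote the average over $\mathcal D_k$. The plausible errors of $f$ form the set

$$\mathcal U=\{g\in\mathcal F-f:\ \mathbb P_0[g(x)^2+g(s',\pi)^2]\le17\epsilon^2\}.$$

For each $g\in\mathcal U$, estimate $\gamma P^\pi g$ by

$$\psi_g\in\arg\min_{\psi\in\mathcal G}\ \max_{\varphi\in\operatorname{sign}(\mathcal G-\mathcal G)}\big|\mathbb P_0[\varphi(x)(\gamma g(s',\pi)-\psi(x))]\big|.\tag{3}$$

Give the samples of $\mathcal D_k$ weights $w\in[0,C]^n$, with $\mathbb P_kw\le2$, that minimize

$$\max_{g\in\mathcal U}\big|\mathbb P_k[w\,(g-\psi_g)(x)]-(1-\gamma)g(\rho,\pi)\big|.\tag{4}$$

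This linear program uses only the state-action pairs of $\mathcal D_k$. With $\mathsf c_i$ the observed cost, put

$$\xi_i(\pi;\mathcal D_k)=\operatorname{clip}_{[-2\epsilon,2\epsilon]}\Big(H\,\mathbb P_k\big[w\,(\mathsf c_i+\gamma f(s',\pi)-f(x))\big]\Big).\tag{5}$$

Theorem 3.1(a) uses only $\|\xi\|_\infty\le2\epsilon$, so it also holds with $\xi=0$.

## 5 Related Work

**Safe Offline RL.** Bound (1) descends from the switching analyses of Xu et al. (2021) and Gu et al. (2024). Le et al. (2019) combine fitted iteration, fitted evaluation and a multiplier search, and our planning step follows their design. Chen et al. (2022), Hong et al. (2024) and Ko et al. (2025) obtain $N^{-1/2}$ rates. The first and third need only single-policy coverage. Latham and Moharrami (2026) obtain the same order for KL-regularized constrained preference learning.

**Fast Rates.** KL regularization yields $1/N$ rates without constraints in offline bandits (Ji et al., 2026) and tabular MDPs (Hao et al., 2026; Liu, 2026). Our term $\Delta$ uses the same curvature. The closest constrained result is by Jiang and Ye (2024), who obtain a fast rate in expectation by repeatedly re-solving a linear program with the remaining budget. They use a simulator in tabular problems, and their constants depend on gaps of that program. Corollary 3.1 is offline, allows general critics, and requires no such gap. Averaging a constraint over the data is also the criterion of conformal risk control (Angelopoulos et al., 2024).

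**Tools.** Bisection and cutting planes for constrained MDPs appear in Ying et al. (2022) and Gladin et al. (2023). The weights $p$ are an accuracy certificate in the sense of Nemirovski et al. (2010). Our correction adapts augmented minimax linear estimation (Hirshberg and Wager, 2021) and projected balancing weights (Wang et al., 2023), with the minimum-distance fit of Yatracos (1985). Li and Jiang (2026) study related reweighting. The doubling recursion resembles error correction in analog-to-digital conversion (Daubechies et al., 2006).

## 6 Conclusion and Limitations

Keeping the KL term and feeding cost errors back into the budget reduces the expected error of constrained offline RL from $N^{-1/2}$ to $\tilde O(1/N)$, with the budget met in expectation.

The fast rate concerns the regularized objective and an average over datasets, and Theorem 3.2 shows that both restrictions are necessary. Our algorithm replaces the gradient manipulation of DRCORL, so the result is not a guarantee for that update. Like (1), it assumes coverage of all policies. The correction enumerates $\mathcal F$ and the planner uses exact centroids, so we do not claim computational efficiency. We also do not claim optimal powers of $H$.

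## A Proofs of Theoretical Results

Below, $\lesssim$ and $O(\cdot)$ hide absolute constants independent of $c_0$. The definitions give $H^3/N\le\tau/c_0^2$ and $\tau\le\epsilon\le1$.

We use Bernstein's inequality in the following form. With probability at least $1-\delta$, every $Z$ in a fixed family of $e^{O(\iota)}$ bounded variables satisfies

$$|\mathbb P_kZ-\mathbb EZ|\lesssim\sqrt{\mathbb E[Z^2]\,\iota/n}+\|Z\|_\infty\iota/n.\tag{6}$$

For $Z\ge0$, it follows that each of $\mathbb P_kZ$ and $\mathbb EZ$ is at most twice the other plus $O(\|Z\|_\infty\iota/n)$.

Every variable to which we apply (6) on $\mathcal D_0$ is indexed by a bounded number of critics, policies in $\Pi$, cost indices and integers $z\le N^2+1$. Let $\mathcal E$ be the event that (6) holds for all such indices. It therefore covers data-dependent choices of them.

### A.1 Accuracy of the Critics

Let $D(\lambda)=\sup_\pi[J(\pi)-\lambda\cdot(V(\pi)-l)]$, and let $Q_i^\pi$ be the fixed point of $\mathcal T_i^\pi$.

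**Lemma A.1.** On $\mathcal E$, all $\pi\in\Pi$ and $i$ satisfy $\|f_i^\pi-Q_i^\pi\|_*\le\epsilon$. In particular, $\|\tilde V(\pi)-V(\pi)\|_\infty\le\epsilon$. Moreover, for every $\lambda\in\Omega$,

$$J(\hat\pi_\lambda)\ge D(\lambda)+\lambda\cdot(V(\hat\pi_\lambda)-l)-\Delta(z_\lambda).\tag{7}$$

*Proof.* **One regression.** Let $Y\in[0,H]$ be the target, with conditional mean $\mathcal Tf$. For $\mathcal T_\lambda$, it is a convex combination of the $m+2$ targets obtained by adding $\gamma M_{\beta z_\lambda}f(s')$ to the observed reward, to $1-\mathsf c_i$, or to $0$. Thus (6) gives, uniformly over all our operators and all $f,g,g'\in\mathcal F$,

$$|\mathbb P_0[(g-g')(Y-\mathcal Tf)]|\lesssim H\|g-g'\|_{L^2(\mu)}\sqrt{\iota/n}+H^2\iota/n.$$

Let $g$ be the fitted function, and take $g'\in\mathcal F$ within $H/N$ of $\mathcal Tf$. Least-squares optimality gives $\mathbb P_0(g-g')^2\le2\mathbb P_0[(g-g')(Y-g')]$. Applying (6) also to $(g-g')^2$ yields $\|g-\mathcal Tf\|_{L^2(\mu)}\lesssim H\sqrt{\iota/n}$.

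**Propagation.** The map $M_\theta$ is convex, with subgradient $\pi_{\theta,f}$ at $f$. Hence $|M_\theta f-M_\theta g|(s)\le|f-g|(s,\pi')$, where $\pi'$ selects $\pi_{\theta,f}$ or $\pi_{\theta,g}$ at each state. The set $\mathcal N$ is closed under one more transition with any policy. By Jensen's inequality, all our operators are therefore $\gamma$-contractions in $\|\cdot\|_*$.

Each regression adds $O(H\sqrt{C\iota/n})$ in this norm. The last iterate is thus within $O(H^2\sqrt{C\iota/n})+H/N\le\epsilon$ of the fixed point.

**Policy loss.** Write $\theta=\beta z_\lambda$, $f=f_\lambda$ and $\pi=\hat\pi_\lambda$, and let $Q$ be the fixed point of $\mathcal T_\lambda$. We have $D_{\rm KL}(\pi\|\pi_0)/\theta=f(s,\pi)-M_\theta f(s)$. Telescoping the soft Bellman equation along $\pi$ gives

$$D(\lambda)-J(\pi)+\lambda\cdot(V(\pi)-l)=z_\lambda H\,\mathbb E_{s\sim d^\pi}\big[M_\theta Q(s)-M_\theta f(s)-(Q-f)(s,\pi)\big].$$

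By convexity, the bracket is at most $(Q-f)(s,\pi_{\theta,Q})-(Q-f)(s,\pi)$, which has mean at most $2\epsilon$. For finite $\theta$, Taylor's formula shows that it equals

$$\theta\int_0^1(1-y)\operatorname{Var}_{a\sim\pi_{\theta,f+y(Q-f)}}[(Q-f)(s,a)]\,dy,$$

which has mean at most $\theta\epsilon^2/2$. This proves (7). ∎

### A.2 Proof of Proposition 3.1

**The certificate.** We first show that, whenever $\|b-l\|_\infty\le11H$,

$$\sum_tp_t(\lambda-\lambda_t)\cdot y_t\le H/N\qquad\text{for all }\lambda\in\Omega.\tag{8}$$

This is immediate if the routine stops at $y_t=0$. Otherwise we use Grünbaum's theorem: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

Suppose $v=\min_t(\lambda^\circ-\lambda_t)\cdot y_t>0$ for some $\lambda^\circ\in\Omega$. We have $\|y_t\|_\infty\le12H$, and $\Omega$ has $\ell_1$-diameter at most $2N^2$. With $a=v/(24N^2H)\le1$, the set $(1-a)\lambda^\circ+a\Omega$ therefore lies in $\Omega_{T+1}$. Comparing volumes gives $a^m\le(1-1/e)^T$, so $v\le24N^2He^{-T/(3m)}\le H/N$. The minimax theorem now gives (8).

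**Dual growth.** Monotonicity, concavity and Assumption 2.3 give

$$\lambda^*\ge0,\qquad\|\lambda^*\|_1\le G/\zeta,\qquad\omega(h)\le2Gh/\zeta\quad(h\le\zeta).\tag{9}$$

Since $J(\pi)\le\Phi(V(\pi))$, every policy has

$$X(\pi):=\Phi(l)+\lambda^*\cdot(V(\pi)-l)-J(\pi)\ge0.$$

For $\|u\|_\infty\le h$, the supergradient inequality at $l-u$ gives

$$\Phi(l+u)\ge2\Phi(l)-\Phi(l-u)-\omega(h)\ge\Phi(l)+\lambda^*\cdot u-\omega(h).$$

Also, $D(\lambda)\ge\Phi(l+u)-\lambda\cdot u$ for all $\lambda\ge0$ and all $u$. Choosing $u=-h\operatorname{sign}(\lambda-\lambda^*)$, and separately $u=-\zeta\mathbf 1$, we obtain

$$D(\lambda)-\Phi(l)\ge\max\big\{h\|\lambda-\lambda^*\|_1-\omega(h),\ \ \zeta\|\lambda\|_1-G\big\}.\tag{10}$$

**Absorbing the evaluation errors.** We have $\|V(\pi_t)-l-y_t\|_\infty\le6\epsilon$. By (7), $X(\pi_t)\le(\lambda^*-\lambda_t)\cdot y_t+q(\lambda_t)$, where

$$q(\lambda)=6\epsilon\|\lambda-\lambda^*\|_1+\Delta(z_\lambda)-D(\lambda)+\Phi(l).$$

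If $\|\lambda\|_1\le4G/\zeta$, then $z_\lambda\le\Lambda$, and the first bound in (10) gives $q(\lambda)\le R:=\omega(6\epsilon)+\Delta(\Lambda)$. Otherwise the second bound gives

$$q(\lambda)\le(8H\epsilon-\zeta)\|\lambda\|_1+10H\epsilon G/\zeta+G\le-2G+\tfrac58G+G<0.$$

Put $\bar y=\tilde V(\bar\pi)-b$. Averaging with $p$ and using (8),

$$X(\bar\pi)+(\lambda-\lambda^*)\cdot\bar y\le R+H/N\qquad\text{for all }\lambda\in\Omega.$$

Since $V(\bar\pi)=B+\bar y$, the choice $\lambda=0$ proves the bound on $J$.

For the cost, (9) gives $R\le4H\Lambda\epsilon\le3G/2$. Taking $\lambda=\lambda^*+(N^2/2)e_i$ and using $X\ge0$ gives $\bar y_i\le5G/N^2$. This is at most $H/N$, because $G=\Lambda\zeta/6\le NH/6$. ∎

### A.3 Proof of Proposition 3.2

Condition on $\mathcal D_0$ in $\mathcal E$ and use the notation of Section 4.2. Put $Q=Q_i^\pi$ and $\eta=\epsilon\sqrt{\iota/n}$. Then $H^2\iota/n\le\eta$ and $HC\eta=\tau/c_0$.

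**Localization.** Iterating Assumption 2.2 and using finiteness of $\mathcal F$ gives $f^\circ\in\mathcal F$ with $\|f^\circ-Q\|_\infty\le H^2/N$. The function $g^\circ=f^\circ-f$ has $\|g^\circ\|_*\le2\epsilon$. By (6), $g^\circ\in\mathcal U$, and every $g\in\mathcal U$ satisfies

$$\mathbb E[g(x)^2+g(s',\pi)^2]\lesssim\epsilon^2.\tag{11}$$

**Backups of small functions.** Let $g=f'-f\in\mathcal U$. Then $\gamma P^\pi g=\mathcal T_i^\pi f'-\mathcal T_i^\pi f$ is within $2H/N$ of some $\psi^\circ\in\mathcal G$.

For each test function $\varphi$, the variable $\varphi(x)(g(s',\pi)-P^\pi g(x))$ is centered, and its second moment is $O(\epsilon^2)$ by (11). By (6), the criterion in (3) is $O(\eta)$ at $\psi^\circ$, and hence also at $\psi_g$. Choosing $\varphi=\operatorname{sign}(\psi_g-\psi^\circ)$ gives $\mathbb P_0|\psi_g-\psi^\circ|\lesssim\eta$. Another application of (6) yields

$$\|\psi_g-\gamma P^\pi g\|_{L^1(\mu)}\lesssim\eta.\tag{12}$$

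**Balance.** Let $w^*\in[0,C]$ be the density of $d^\pi$ with respect to $\mu$. It has mean one, and the flow equation gives $\mathbb E_\mu[w^*(g-\gamma P^\pi g)]=(1-\gamma)g(\rho,\pi)$.

Apply (6) to the state-action pairs of $\mathcal D_k$, using (11) and (12). With probability at least $1-\delta$, we have $\mathbb P_kw^*\le2$ and, for all $g\in\mathcal U$,

$$\big|\mathbb P_k[w^*(g-\gamma P^\pi g)]-(1-\gamma)g(\rho,\pi)\big|\lesssim C\eta,\qquad\mathbb P_k|\psi_g-\gamma P^\pi g|\lesssim\eta.$$

Call this event $\mathcal B$. On $\mathcal B$, the vector $w^*$ is feasible for (4) with value $O(C\eta)$. The chosen weights therefore satisfy

$$\big|\mathbb P_k[w(g^\circ-\gamma P^\pi g^\circ)]-(1-\gamma)g^\circ(\rho,\pi)\big|\lesssim C\eta.\tag{13}$$

**Bias.** Condition further on state-action pairs in $\mathcal B$, which fixes $w$. The temporal-difference error in (5) has conditional mean $(I-\gamma P^\pi)(Q-f)$. This is within $2H^2/N$ of $(I-\gamma P^\pi)g^\circ$. By (13), the unclipped statistic has conditional mean

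$$V_i(\pi)-\tilde V_i(\pi)+O(HC\eta+H^3/N)=V_i(\pi)-\tilde V_i(\pi)+O(\tau/c_0).$$

Since $\sum_jw_j^2\le2Cn$, Hoeffding's inequality bounds its deviation from this mean by $O(H^2\sqrt{C\iota/n})=O(\epsilon/c_0)$ with probability at least $1-\delta$. As $|V_i-\tilde V_i|\le\epsilon$, clipping occurs with probability at most $\delta$.

The unclipped statistic has magnitude at most $2H^2$. Clipping and the complement of $\mathcal B$ therefore add $O(H^2\delta)$ to the bias. For large $c_0$, the total is at most $\tau/4$. ∎

### A.4 Proof of Theorem 3.1

In every round, $\|b_k-\bar l\|_\infty\le4\epsilon$.

**(a)** Work on $\mathcal E$ and fix a round. Its budget satisfies $l+3H\epsilon\le b_k\le l+11H\epsilon$, so $V(\pi_t)-l\ge y_t+2H\epsilon$. Combining (7) with $D(\lambda_t)\ge\Phi(l)$ and $\Delta(z_\lambda)\le2H\epsilon(2+\|\lambda\|_1)$ gives

$$J(\pi_t)\ge\Phi(l)+\lambda_t\cdot y_t-4H\epsilon.$$

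By (8), $J(\bar\pi_k)\ge\Phi(l)+\lambda\cdot\bar y-5H\epsilon$ for every $\lambda\in\Omega$, where $\bar y=\tilde V(\bar\pi_k)-b_k$. The choice $\lambda=0$ bounds the gap. The choice $\lambda=N^2e_i$ gives $\bar y_i\le(H-\Phi(l)+5H\epsilon)/N^2$, and $V(\bar\pi_k)\le b_k+\bar y+\epsilon$ then bounds the violation. Average over $k$.

**(b)** Now $\|b_k-l\|_\infty\le5\epsilon$, so Proposition 3.1 applies in every round. Put $\chi_k=V(\bar\pi_k)-\tilde V(\bar\pi_k)$ and $\bar B=\sum_k\alpha_k(b_k+\chi_k)$. On $\mathcal E$, with $R=\omega(6\epsilon)+\Delta(\Lambda)$,

$$V(\tilde\pi)\le\bar B+H/N,\qquad\Phi(l)-J(\tilde\pi)\le\lambda^*\cdot(l-\bar B)+R+H/N.\tag{14}$$

Since $\|\bar B-l\|_\infty\le6\epsilon$, (9) and (14) give the high-probability claims.

The budget recursion telescopes:

$$\sum_{k=1}^K2^{-k}(b_k+\xi_k-\bar l)=\sum_{k=1}^K2^{-k}\xi_k-\sum_{k=2}^K2^{-(k-1)}\xi_{k-1}=2^{-K}\xi_K.$$

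Consequently,

$$\bar B=\bar l+\alpha_K\xi_K+\sum_k\alpha_k(\chi_k-\xi_k).$$

The policy $\bar\pi_k$ is determined by $\mathcal D_0,\dots,\mathcal D_{k-1}$, which are independent of $\mathcal D_k$. Proposition 3.2 and $\alpha_K\le2/N$ thus give, on $\mathcal E$,

$$\|\mathbb E[\bar B\mid\mathcal D_0]-(l-\tau)\|_\infty\le\tau/4+4\epsilon/N\le\tau/3.$$

By (14), the conditional mean of $V(\tilde\pi)-l$ is at most $-\tau/2$. The conditional mean of the gap is at most $R+2\Lambda\tau/9+H/N$.

Off $\mathcal E$, the violation is at most $H$. Hence $\mathbb EV(\tilde\pi)-l\le-(1-\delta)\tau/2+\delta H\le0$. Every policy in $\Pi$ pays a KL penalty of at most $(N^2+1)H$ per step, so its gap is at most $3N^2H^2$. The complement of $\mathcal E$ therefore adds at most $3H^2/N$ to the expected gap. This proves (2). ∎

### A.5 Proof of Proposition 3.3

For finite $\beta$, the cost of the soft-optimal policy is continuous in $\lambda\in\mathbb R^m$. Thus $D$ has a continuous selection of subgradients and is differentiable. Since $X\ge0$, we have $D(\lambda^*)=\Phi(l)=\min_{\lambda\ge0}D(\lambda)$. The first-order conditions give

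$$V(\pi^*)\le l,\qquad\lambda^*\cdot(V(\pi^*)-l)=0.$$

Telescoping the soft Bellman equation also gives, for every stationary $\pi$,

$$X(\pi)=\frac H\beta\,\mathbb E_{s\sim d^\pi}D_{\rm KL}(\pi(\cdot|s)\|\pi^*(\cdot|s)).\tag{15}$$

**(a)** Let $I$ be any set containing the active constraints such that $\Gamma_I$ has smallest eigenvalue at least $\sigma$. Put $y=mHh/\sigma$, and take $h\le\zeta/2$ small enough that $2H^3y^2\le\zeta$. In particular, $y\le1$. For $\|u\|_\infty\le h$, set

$$v=\Gamma_I^{-1}u_I,\qquad g=\sum_{i\in I}v_iA_i,\qquad\pi_u=\pi^*(1+g).$$

Since $|g|\le y$ and $g(s,\pi^*)=0$, this is a policy. The performance difference lemma gives

$$V_i(\pi_u)-V_i(\pi^*)=H\,\mathbb E_{s\sim d^{\pi_u}}[(gA_i)(s,\pi^*)].$$

The two state occupancies differ by at most $Hy$ in $L^1$, and $|gA_i|\le Hy$. For $i\in I$, the right side is therefore within $H^3y^2$ of $(\Gamma_Iv)_i=u_i$. For $i\notin I$ it is at most $H^2y$, so $V_i(\pi_u)\le l_i-h$ once $h$ is small.

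By (15) and $D_{\rm KL}\le\chi^2$, we have $X(\pi_u)\le Hy^2/\beta$. Hence

$$V(\pi_u)\le l+u+H^3y^2,\qquad J(\pi_u)\ge\Phi(l)+\lambda^*\cdot u-(GH^3/\zeta+H/\beta)y^2.$$

Mixing in $\pi_{\rm safe}$ with probability $2H^3y^2/\zeta$ brings the cost to at most $l+u$ and loses at most $2GH^3y^2/\zeta$. Adding the resulting lower bounds for $\Phi(l+u)$ and $\Phi(l-u)$ gives $\omega(h)\le(\Lambda H^3+2H/\beta)y^2$.

**(b)** If $V(\pi^*)\le l-\zeta/2$, then $\lambda^*=0$ and $\omega(h)=0$ for $h\le\zeta/2$.

Otherwise, let $\pi'$ be soft-optimal for the multiplier $4G/\zeta$. Comparison with $\pi_{\rm safe}$ gives $V(\pi')\le l-3\zeta/4$. Therefore

$$\zeta/4\le V(\pi^*)-V(\pi')\le\sum_{t\ge0}\gamma^t\,\mathbb E^{\pi'}|A_1(s_t,a_t)|.$$

Both policies are exponential tilts of $\pi_0$ with exponents in $[0,\beta\Lambda H]$, so $\pi'/\pi^*\le e^{2\beta\Lambda H}$. The terms with $t\ge L:=\lceil H\ln(8H^2/\zeta)\rceil$ sum to at most $\zeta/8$. Changing measure in the remaining terms and applying Cauchy–Schwarz gives

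$$\zeta/8\le e^{2\beta\Lambda HL}\sqrt{H\Gamma_{11}}.$$

The argument of (a) with $I=\{1\}$ now gives a quadratic bound on an interval $[0,h_0]$. Its constant and $h_0$ depend only on $\beta,H,G,\zeta$.

In either case, (9) extends the bound to all $h\le\zeta$ after enlarging the constant. Corollary 3.1 follows by substitution in (2). ∎

### A.6 Proof of Theorem 3.2

**Change of measure.** Let $B$ be the cost of the output, evaluated in the unshifted instance. Its cost in $\mathcal M_\pm$ is $B\mp h$, and the optimal values there are $\Phi(l\pm h)$.

The mean costs in $\mathcal M_\pm$ lie in $[1/5,4/5]$ and differ by $a=1/(20\sqrt{N\ln N})$. The log-likelihood ratio of one sample has magnitude at most $5a$ and mean at most $7a^2$. By Hoeffding's inequality, the likelihood ratio of $\mathcal M_-$ to $\mathcal M_+$ exceeds $e$ with probability at most $N^{-2}$ under $\mathcal M_-$. Every bounded statistic $Z\ge0$ therefore satisfies

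$$\mathbb E_+Z\ge\big(\mathbb E_-Z-\|Z\|_\infty/N^2\big)/e.\tag{16}$$

**(a)** Let $\lambda_\pm$ be supergradients of $\Phi$ at $l\pm h$, with tangent lines $L_\pm$. Then $0\le\lambda_+\le\lambda_-\le2G/\zeta$. The function $Y=(L_+-L_-)_+$ is convex, nonincreasing, and at most $\Lambda H$ on $[0,H]$.

Since $J(\hat\pi)\le\min\{L_+(B),L_-(B)\}=L_+(B)-Y(B)$ and $\mathbb E_+B\le l+h$, the expected gap on $\mathcal M_+$ is at least $\mathbb E_+Y(B)$. Since $\mathbb E_-B\le l-h$, Jensen's inequality gives

$$\mathbb E_-Y(B)\ge Y(l-h)\ge\Phi(l+h)-\Phi(l-h)-2h\lambda_+\ge\omega(h).$$

The last step uses $h\lambda_+\le\Phi(l+h)-\Phi(l)$, and the fact that for $m=1$ the supremum defining $\omega(h)$ is attained at $u=h$. Apply (16) with $Z=Y(B)$.

**(b)** The hypothesis says that $B\le l$ with probability at least $3/4$ under $\mathcal M_-$. By (16), this has probability at least $(3/4-1/9)/e>1/5$ under $\mathcal M_+$. On that event, $J(\hat\pi)\le\Phi(l)$.

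**(c)** Let $\rho$ be uniform on $d$ states, and send all transitions to one further state. The actions $+1,-1,0$ have reference probabilities $1/4,1/4,1/2$ and rewards $1,1,0$. Give each pair at an initial state data mass $1/(Cd)$, and split the remaining mass equally among the actions of the last state. Assumption 2.1 holds because $C\ge6$.

Put $l=1/2$ and $t=\sqrt{Cd/N}/10\le\zeta/(5\beta)$. For $\vartheta\in\{\pm1\}^d$, let the cost at initial state $s$ be Bernoulli with mean $1/2+\zeta-a\vartheta_st$ for $a=\pm1$, and $1/2-\zeta$ for $a=0$. The last state has zero cost. Always playing $0$ verifies Assumption 2.3 with $G=2$.

The soft-optimal policy for $\lambda$ plays $\pm1$ with total probability $p$, where

$$\frac p{1-p}=e^{\beta(1-2\lambda\zeta)}\cosh(\beta\lambda t),\qquad V-l=\zeta(2p-1)-pt\tanh(\beta\lambda t).$$

The last expression is positive at $\lambda=1/(4\zeta)$, where $2p-1\ge\tanh(1/4)>1/5$. It is negative at $\lambda=1/\zeta$, where $p<1/2$. A root $\lambda^*$ between them gives the constrained optimum $\pi^*$, and there $p\ge1/2$. Hence

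$$\vartheta_s\big(\pi^*(+1|s)-\pi^*(-1|s)\big)=p\tanh(\beta\lambda^*t)\ge\alpha:=\frac{\beta t}{16\zeta}.$$

Draw a stationary policy $\pi$ from the algorithm's output, and estimate $\vartheta_s$ by the sign of $\pi(+1|s)-\pi(-1|s)$. By Pinsker's inequality, a wrong sign forces $D_{\rm KL}(\pi(\cdot|s)\|\pi^*(\cdot|s))\ge\alpha^2/2$.

The data laws of two instances differing in one sign have KL divergence at most
$$N\cdot\frac2{Cd}\cdot\frac{4t^2}{3/16}<\frac12,$$
so their total variation distance is at most $1/2$. For uniform $\vartheta$, each sign is thus wrong with probability at least $1/4$. By (15), some instance has

$$\mathbb EX(\hat\pi)\ge\frac{\alpha^2}{8\beta}=\Omega\Big(\frac{\beta Cd}{\zeta^2N}\Big).$$

For an algorithm that is safe on average, the expected gap is at least $\mathbb EX(\hat\pi)$. ∎
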